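# On the optimal limit law of the integrated square error of density estimators over Sobolev classes in dimension at most three

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $J_n$ be the integrated square error of an arbitrary estimator of a density on $\mathbb R^d$. For $d\le 3$ and Sobolev balls of order $m>d/2$, we find the best asymptotic distribution that $J_n$ can have in the minimax sense. The relative excess of $J_n$ over Pinsker's bound has order $n^{-d/(4m+d)}$. Its optimal law is that of a multiple of $Z_+^{(4m+2d)/(4m+d)}$, where $Z$ is standard normal and the multiple involves the best constant in Nash's inequality. A fixed kernel cannot reach this order, whatever data-dependent bandwidth is used. For balls centred at the square of a smooth compactly supported function, the optimal law is normal, on the larger scale of Hall's central limit theorem. This normal bound fails for $d\ge4$. A single estimator, which uses no knowledge of the class, attains both optimal laws.

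*MSC:* 62G07; 62C20; 60F05

*Keywords:* Integrated square error; Minimax limit law; Pinsker's bound; Data-dependent bandwidth; Nash's inequality

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbb R^d$. An estimator $\hat f_n$ is any measurable function of the sample with values in $L_2(\mathbb R^d)$, and its integrated square error is

$$J_n=\int\{\hat f_n(x)-f(x)\}^2dx. \tag{1}$$

The distribution of $J_n$ is well understood for the kernel estimator

$$\hat f_n(x)=\frac1{nA_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{A_n}\Big). \tag{2}$$

If $f$ is smooth and $A_n=h_n$ is a nonrandom bandwidth of optimal order, $J_n$ is asymptotically normal, with mean of order $1/(nh_n^d)$ and standard deviation of order $1/(nh_n^{d/2})$ (cf. Hall, 1984; see also Bickel and Rosenblatt, 1973). Tenreiro (2001) proved that this limit persists for smooth kernels and data-dependent bandwidths, provided $A_n/h_n\to1$ fast enough. Such selectors therefore cannot be told apart by the limit law of $J_n$. For twice differentiable densities on the line, the fluctuations have order $n^{-9/10}$, the best order in the range he examined.

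This leaves open whether the common limit law reflects the estimation problem or only the method. What is the best distribution of $J_n$ that any estimator can achieve? No lower bound holds at a single $f$, so we ask the question in the minimax sense over Sobolev classes.

The first-order answer is known. The minimax value of $EJ_n$ is asymptotic to Pinsker's bound $R_n$ (cf. Pinsker, 1980; Efroimovich and Pinsker, 1982; Golubev, 1992; Schipper, 1996; Dalelane, 2005a), and it can be attained adaptively (see also Dalelane, 2005b; Rigollet and Tsybakov, 2007; Efromovich, 2008). In white noise, Tsybakov (1997) extended the bound to general loss functions. These results locate the error up to $o(R_n)$, which does not resolve its fluctuations. Beran and Dümbgen (1998) obtained normal limits involving the loss of particular adaptive estimators, and Ma et al. (2024) determined minimax quantiles in several problems up to constant factors. We know of no optimality theorem on the scale of the fluctuations. The closest analogue is the dispersion theorem of channel coding (cf. Polyanskiy et al., 2010).

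We prove such a theorem for $d\le3$ and Sobolev smoothness $m>d/2$. For instance, on the class $\int(f'')^2\le Q$ on the line, the optimal fluctuations have order $n^{-41/45}$ and their law is not normal. Every estimator (2) with a fixed kernel has a worst-case excess of order at least $n^{-9/10}$.

Section 2 gives the notation and defines the estimator. The results are stated in Section 3 and proved in Section 4.

## 2. Some notation and general assumptions

Throughout, $m>d/2$ is real and $Q>0$. The norm and inner product of $L_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\tilde v$ is the Fourier transform of $v$. Integrals, norms and convolutions in the frequency variable refer to Lebesgue measure divided by $(2\pi)^d$. We put $|v|_m^2=\int|\omega|^{2m}|\tilde v|^2$. The law of $X_1$ is $P$, the empirical measure is $P_n$, and $Z$ is a standard normal variable with distribution function $\Phi$.

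A *multiplier* is a bounded, real, even function $\mu$ of the frequency. We write $\mu[v]$ for the inverse transform of $\mu\tilde v$. If $\mu$ has compact support and inverse transform $k_\mu$, then $\mu[P_n]$ is the kernel estimator $n^{-1}\sum_ik_\mu(\cdot-X_i)$, and we set

$$U(\mu)=\frac1{n(n-1)}\sum_{i\ne j}k_\mu(X_i-X_j).$$

*The classes.* Let $\mathcal S$ be the set of densities $\varphi=\psi^2$ with $\psi$ real, infinitely differentiable and compactly supported. For $\varphi\in\mathcal S$, define

$$\mathcal W=\{\text{densities }f:|f|_m^2\le Q\},\qquad \mathcal W_\varphi=\{\text{densities }f:|f-\varphi|_m^2\le Q\}.$$

*The constants.* Let $p(\omega)=(1-|\omega|^m)_+$ be the transform of Pinsker's kernel. Put $a_k=\int p^k$ and $V=4a_3-2a_4$. Direct integration gives $2m(a_1-a_2)=da_2$. Define

$$h_n=\Big(\frac{a_1-a_2}{Qn}\Big)^{1/(2m+d)},\quad R_n=\frac{a_1}{nh_n^d},\quad s_n=\frac1{nh_n^{d/2}},\quad w_n=\frac{n^{-d/(4m+d)}}{nh_n^d}. \tag{3}$$

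Here $R_n$ is Pinsker's bound, $s_n$ is the scale of Hall's theorem, and $w_n=o(s_n)$. With $\gamma=1+2m/d$, let

$$\kappa=\inf\{|f|_m^2/\|f\|^{2\gamma}: f\text{ a density with }|f|_m<\infty\}. \tag{4}$$

This is the best constant, for densities, in the inequality of Nash (1958). It is positive because $\|f\|^2\le C\rho^d+\rho^{-2m}|f|_m^2$ for every $\rho>0$. Finally, let

$$Y=\sup_{y>0}\{\sqrt{Vy}\,Z-\kappa y^\gamma\}=\Big(1-\frac1{2\gamma}\Big)(2\gamma\kappa)^{-d/(4m+d)}(\sqrt V Z_+)^{(4m+2d)/(4m+d)}. \tag{5}$$

*The estimator.* Let $P'$ and $P''$ be the empirical measures of the first $n'=\lfloor n/2\rfloor$ observations and of the remaining ones. Let $j=(m',h')$ range over the pairs of positive multiples of $n^{-2}$ with $m'\le n$ and $n^{-1/d}\le h'\le1$. There are at most $n^5$ pairs. Put

$$\lambda_j(\omega)=\begin{cases}1,&|\omega|\le h'^{-1/3},\\(1-|h'\omega|^{m'})_+,&\text{otherwise,}\end{cases}\qquad F_j=\lambda_j[P_n].$$

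These are Pinsker kernels given a flat top (cf. Politis and Romano, 1999). For a probability vector $\pi$ let $F_\pi=\sum\pi_jF_j$. Let $\hat\pi$ be a measurable minimizer of

$$\tfrac12\|F_\pi\|^2+\tfrac12\sum_j\pi_j\|F_j\|^2-2\sum_j\pi_jU(\lambda_j),$$

and put $\bar F=F_{\hat\pi}$. This is a cross-validation form of $Q$-aggregation (cf. Dai et al., 2012; Bellec, 2018). With $\iota_j$ the indicator of $\{|\omega|\le2/h'\}$, define

$$g_j=\lambda_j\big[\,\iota_j[P']\cdot(\lambda_j-\lambda_j^2)[P']\,\big],\qquad v_j=g_j/\|g_j\|,\qquad c_j=P''v_j-\langle\bar F,v_j\rangle,$$

where $v_j=0$ if $g_j=0$. If $\hat\jmath$ maximizes $|c_j|$, our estimator is

$$f_n^*=\bar F+c_{\hat\jmath}v_{\hat\jmath}. \tag{6}$$

It does not depend on $m$, $Q$ or $\varphi$. Its integrated square error is denoted by $J_n^*$.

## 3. Optimal asymptotic behaviour of $J_n$

Tenreiro (2001) expands the error of a data-driven kernel estimator around that of a deterministic one. Our lower bounds rest on a one-sided expansion of this kind which, under suitable priors, holds for every estimator.

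**Lemma 1.** *Let $d\le3$, $\varphi\in\mathcal S$, $c_0\in\mathbb R$ and $\eta>0$. Let $b=b_n$ satisfy $n^{-2/(4m+d)}\le b\le Cn^{-1/(2m+d)}$, and put $r=1/(nb^d)$, $s=1/(nb^{d/2})$ and $\lambda=p(b\,\cdot)$. For large $n$ there are priors $\Pi_n$ on densities, and nonrandom densities $f_0=f_{0,n}$ with $|f_0|_m=O(1)$, with the following properties. Let $f$ be drawn from $\Pi_n$, and put $f_n=f_0+\lambda[P_n-f_0]$ and $I_n=\|f_n-f\|^2$.*

(a) *Almost surely $b^{2m}|f-\varphi|_m^2\le(a_1-a_2)r-c_0s$, and $\|f-\varphi\|$ is bounded by a nonrandom null sequence.*

(b) *$I_n=a_1r+s(\sqrt V\|\varphi\|Z_n-c_0-\eta_n)$, where $Z_n\xrightarrow{d}Z$ and $\eta\le\eta_n\le3\eta$.*

(c) *For every sequence of estimators,*
$$J_n\ge I_n+\tfrac14\|\hat f_n-f_n\|^2-o_p(s).$$

For a ball centred at a fixed density of $\mathcal S$, a normal law on Hall's scale is the exact limit of what can be achieved.

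**Theorem 1.** *Let $d\le3$, $m>d/2$ and $\varphi\in\mathcal S$. For every $t\in\mathbb R$,*

$$\lim_n\inf_{\hat f_n}\sup_{f\in\mathcal W_\varphi}P_f(J_n>R_n+ts_n)=\lim_n\sup_{f\in\mathcal W_\varphi}P_f(J_n^*>R_n+ts_n)=1-\Phi\Big(\frac t{\sqrt V\|\varphi\|}\Big).$$

For the usual Sobolev ball, both the scale and the law are different.

**Theorem 2.** *Let $d\le3$ and $m>d/2$. For every $t\ne0$,*

$$\lim_n\inf_{\hat f_n}\sup_{f\in\mathcal W}P_f(J_n>R_n+tw_n)=\lim_n\sup_{f\in\mathcal W}P_f(J_n^*>R_n+tw_n)=P(Y>t).$$

The excluded point $t=0$ is the atom of $Y$. The supremum in (5) has a simple meaning. A more concentrated density has a larger $\int f^2$, hence a more variable error. By Nash's inequality it must also spend part of $Q$ on low frequencies, where a flat-top kernel has no bias. The worst density balances these two effects.

For $d=1$ and $m=2$, $w_n$ has order $n^{-41/45}$. For $d=m=1$ we have $V=3/(5\pi)$ and $\kappa=16\pi^2/27$ (cf. Carlen and Loss, 1993), so $Y=\frac56(6\kappa)^{-1/5}(\sqrt VZ_+)^{6/5}$.

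Theorem 2 also gives the smallest squared radius of an $L_2$ confidence ball with nonrandom radius and coverage at least $1-\alpha$ over $\mathcal W$. For $0<\alpha<1/2$ it is $R_n+(y_\alpha+o(1))w_n$, where $P(Y>y_\alpha)=\alpha$.

The next result shows that bandwidth selection alone cannot reach the scale $w_n$. It covers all square integrable kernels that are integrable with integral one, as well as Pinsker's kernel.

**Theorem 3.** *Let $d\le3$ and $m>d/2$. Let $K\in L_2$ be real, with $\tilde K$ continuous, equal to one at the origin and vanishing at infinity. There is $c>0$ such that, for the estimator (2) with arbitrary measurable bandwidths $A_n>0$ and every $t\ge0$,*

$$\liminf_n\sup_{f\in\mathcal W}P_f(J_n>R_n+ts_n)\ge1-\Phi(t/c).$$

Our proofs of the upper bounds for $J_n^*$ are valid in every dimension. The restriction $d\le3$ is nevertheless necessary in Theorem 1.

**Theorem 4.** *Let $d\ge4$, $m>d/2$ and $\varphi\in\mathcal S$. There are $c>0$ and estimators, depending on $(m,Q,\varphi)$, such that for every $t$,*

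$$\limsup_n\sup_{f\in\mathcal W_\varphi}P_f(J_n>R_n+ts_n)\le1-\Phi\Big(\frac{t+c}{\sqrt V\|\varphi\|}\Big).$$

We do not determine the optimal laws for $d\ge4$ or for $m\le d/2$.

## 4. Proofs

Densities and multipliers may depend on $n$, while the positive constants $c,C$ do not. We begin with moment bounds and a form of Hall's theorem for varying densities. Put

$$H_\mu(x,y)=k_\mu(x-y)-\mu[f](x)-\mu[f](y)+\langle\mu[f],f\rangle,$$

and let $U^\circ(\mu)$ be the average of $H_\mu(X_i,X_j)$ over $i\neq j$. Then

$$U(\mu)=\langle\mu[f],f\rangle+2(P_n-P)\mu[f]+U^\circ(\mu). \tag{7}$$

**Proposition 1.** *Suppose that $f\le C$, $|\mu|\le C$, and $\mu$ has compact support of measure at most $Cn$.*

(a) *Fix $k\ge2$ and let $v\in L_2$. The $L_k$ norms of $(P_n-P)\mu[v]$ and $U^\circ(\mu)$ are at most $C\|\mu[v]\|/\sqrt n$ and $C\|\mu\|/n$. Put*
$$D(\mu)^2=E\|\mu[P_n]\|^2=\|\mu\|^2/n+(1-1/n)\|\mu[f]\|^2.$$
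*Then the $L_k$ norms of $\|\mu[P_n]\|^2-D(\mu)^2$ and $U(\mu)-\langle\mu[P_n],f\rangle$ are at most $CD(\mu)/\sqrt n$.*

(b) *Let $\beta\in L_2$, $u=\mu[\beta]$ and $I=\|\mu[P_n-P]-\beta\|^2$. Then*

$$EI=\|\beta\|^2+(\|\mu\|^2-\|\mu[f]\|^2)/n, \tag{8}$$

$$I-EI=S-\tfrac2n(P_n-P)\mu^2[f],\qquad S=-2(P_n-P)u+(1-\tfrac1n)U^\circ(\mu^2), \tag{9}$$

$$\sigma^2:=\operatorname{Var}S=\frac4n\operatorname{Var}u(X_1)+\frac{2(n-1)}{n^3}\Big\{\int(\mu^2*\mu^2)|\tilde f|^2+O(1)\Big\}. \tag{10}$$

*Moreover $I-EI=S+O_p(n^{-3/2})$, and $S/\sigma\xrightarrow{d}Z$ whenever $n\sigma/(1+\|u\|_\infty)\to\infty$.*

**Proof.** (a) Consider at most $n$ independent centred variables with variances at most $A^2$, each bounded by $C\sqrt nA$. By Rosenthal's inequality their sum has $L_k$ norm at most $C\sqrt nA$. The Cauchy–Schwarz inequality in frequency gives $\|\mu[v]\|_\infty\le C\sqrt n\|\mu[v]\|$, and the first bound follows.

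Similarly $|H_\mu|\le C\sqrt n\|\mu\|$, and $\sup_xEH_\mu(x,X_1)^2\le C\|\mu\|^2$. Conditioning on $X_i$ shows that the martingale difference $\sum_{j<i}H_\mu(X_i,X_j)$ has $L_k$ norm at most $C\sqrt n\|\mu\|$. The inequalities of Burkholder and Minkowski give the second bound. The last two follow from (7) and the identities

$$\|\mu[P_n]\|^2=\|\mu\|^2/n+(1-1/n)U(\mu^2),\qquad U(\mu)-\langle\mu[P_n],f\rangle=(P_n-P)\mu[f]+U^\circ(\mu).$$

(b) Expanding the square gives (8)–(10), and (a) bounds $I-EI-S$. Write $H=H_{\mu^2}$, $u_0=-2(u-Pu)$ and $nS=\sum_i\Xi_i$, with martingale differences

$$\Xi_i=u_0(X_i)+\frac2n\sum_{j<i}H(X_i,X_j).$$

Their total variance is $\nu=n^2\sigma^2=nPu_0^2+2(1-1/n)EH^2$. We have $|H|\le Cn$ and $\sup_xEH(x,X_1)^2\le Cn$. Therefore

$$\sum_iE\Xi_i^4\le C(nPu_0^4+EH^2)\le C(1+\|u\|_\infty^2)\nu.$$

The operator $\mathcal H$ on $L_2(P)$ with kernel $H$ has norm at most $\|f\|_\infty\|\mu\|_\infty^2\le C$. If $H_2$ is the kernel of $\mathcal H^2$, the sum of the conditional variances of the $\Xi_i$ is

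$$nPu_0^2+\frac4n\sum_j(n-j)\mathcal Hu_0(X_j)+\frac4{n^2}\sum_{j,l}(n-j\vee l)H_2(X_j,X_l).$$

Its variance is at most

$$C\{nP(\mathcal Hu_0)^2+n^{-1}EH_2(X_1,X_1)^2+EH_2(X_1,X_2)^2\}\le C\nu.$$

This variance and $\sum E\Xi_i^4$ are both $o(\nu^2)$. These are the two conditions of the martingale central limit theorem of Heyde and Brown (1970). □

**Proof of Lemma 1.** Put $N=b^{-d}$. Then $r=N/n$, $s=\sqrt N/n$, $b^{2m}\le Cr$, and $N^{1/2+2m/d}\le n\le CN^{1+2m/d}$. Write $\varphi=\psi^2$.

*Step 1: the weights.* Let $\Omega$ be a closed cube of side $L$ containing the support of $\psi$. Put $\omega_j=2\pi j/L$ for $j\in\mathbb Z^d$. Let $(e_j)$ be the real trigonometric orthonormal basis of $L_2(\Omega)$, where $e_j,e_{-j}$ are the cosine and sine of frequency $\omega_j$. Thus $e_j^2+e_{-j}^2=2L^{-d}$. Define

$$T=N^{m/(2m+d)}=o(\sqrt N),\qquad \ell_j=\min\{\lambda(\omega_j),1-1/T\},\qquad\tau_j=\frac{\ell_j}{1-\ell_j}.$$

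Only $O(N)$ of the $\ell_j$ are nonzero. We have $\ell_j\ne\lambda(\omega_j)$ for $O(T^2)$ indices, and the difference is then at most $1/T$.

Since $\tau_j\le\min(T,|b\omega_j|^{-m})$, the sum $\sum\tau_j$ is $O(N)$ if $m<d$, and is always $O(N^{3/2})$. As $m>d/2$, there is $\varepsilon>0$ such that

$$n^{-1}\sum_j\tau_j=O(N^{-1/2-4\varepsilon}). \tag{11}$$

The function $p$ is Hölder continuous of order $m\wedge1>d/4$. Comparing sums with integrals gives

$$L^{-d}\sum_j\ell_j^k(1-\ell_j)=N\{a_k-a_{k+1}+o(N^{-1/4})\},\qquad k=1,3. \tag{12}$$

Put $\mathcal C_j=\lambda[\psi e_j]-\ell_j\psi e_j$. We claim that

$$\sum_{j\in\mathbb Z^d}(1+\tau_j)\|\mathcal C_j\|^2=o(\sqrt N). \tag{13}$$

Indeed,

$$\|\mathcal C_j\|^2\le C\{\lambda(\omega_j)-\ell_j\}^2+C\int|\tilde\psi(\xi)|^2\{\lambda(\omega_j+\xi)-\lambda(\omega_j)\}^2d\xi.$$

The first term contributes $O(T)$ to (13). If $|b\omega_j|>2$, then $\tau_j=0$ and the integrand vanishes unless $|\xi|>|\omega_j|/2$. These indices contribute $O(1)$, by the rapid decay of $\tilde\psi$. For $|\omega|\le2$, treating $|\xi|\le|\omega|/2$ and $|\xi|>|\omega|/2$ separately gives

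$$\{p(\omega+\xi)-p(\omega)\}^2\le C(|\omega|^m|\xi|^{m\wedge2}+|\xi|^{2m}).$$

For $|b\omega_j|\le2$ we have $1+\tau_j\le\min(T,C|b\omega_j|^{-m})$, so these indices contribute $O\{N(b^{m\wedge2}+Tb^{2m})\}$. This is $o(\sqrt N)$ because $m\wedge2>d/2$, and (13) follows.

*Step 2: a log-concave prior.* Let $\upsilon=1+o(N^{-1/4})$ be a nonrandom factor, to be chosen in Step 4. Under the measure $\Gamma_\upsilon$, let the coordinates $\theta_j$ with $\ell_j>0$ be independent $N(0,\upsilon\tau_j/n)$. Set

$$G=\sum_j\theta_je_j,\quad g=\psi G-\langle\psi,G\rangle\varphi,\quad f_0=(1-\delta)\varphi+\delta\varphi_1,\quad f=f_0+g.$$

Here $\delta=N^{-1/2-\varepsilon}$, and $\varphi_1$ is a fixed smooth compactly supported density which is positive on $\Omega$. Note that $\int g=0$. With $t_n=N^{-1/4-\varepsilon}$, let

$$\chi(\theta)=\min\{1,(2-2\|G\|_\infty/t_n)_+\},$$

and let $\Pi$ be the probability measure proportional to $\chi^2\Gamma_\upsilon$.

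By Bernstein's inequality for trigonometric polynomials, $\|G\|_\infty$ is at most twice the maximum of $|G|$ over a grid of $O(N)$ points. By (11), $\Gamma_\upsilon(\|G\|_\infty\ge t_n/2)$ therefore decreases faster than every power of $n$. Hence $\Pi\le2\Gamma_\upsilon$ for large $n$, and the total variation distance between the two measures tends to zero.

On the support of $\Pi$ we have $|g|\le Ct_n|\psi|$, while $f_0\ge c\sqrt\delta|\psi|$. So $|g|/f_0\to0$ uniformly, and $f$ is a density. Uniformly on this support,

$$\|f-\varphi\|_\infty+\|f-\varphi\|\to0,\qquad\varphi\le Cf,\qquad\int\frac{(f-\varphi)^2}f\le C(\delta+t_n^2)=o(N^{-1/2}). \tag{14}$$

We have $f_n-f=\lambda[P_n-P]-\beta$, where

$$\beta=(1-\lambda)[g]=\beta_1+\beta_2,\qquad\beta_1=\psi\sum_j(1-\ell_j)\theta_je_j,\qquad\beta_2=-\sum_j\theta_j\mathcal C_j-\langle\psi,G\rangle(1-\lambda)[\varphi].$$

Under $\Gamma_\upsilon$, relations (12), (13) and $\tau_j\le T$ give

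$$E\|\beta_1\|^2=r\{a_1-a_2+o(N^{-1/4})\},\qquad E\|\beta_2\|^2=o(s). \tag{15}$$

*Step 3: comparison with an arbitrary estimator.* In this step $\theta$ has law $\Pi$, and $\bar f$ is the posterior mean of $f$. We first prove that

$$E\|f_n-\bar f\|^2=o(s). \tag{16}$$

We use the integration by parts that underlies the van Trees inequality (cf. Gill and Levit, 1995). The posterior density of $\theta$ is Lipschitz and compactly supported. Its logarithmic derivatives

$$\mathcal L_j=-\frac{n\theta_j}{\upsilon\tau_j}+\frac{2\partial_j\chi}{\chi}+n(P_n-P)\frac{\psi e_j-\langle\psi,e_j\rangle\varphi}{f}$$

therefore have posterior mean zero. So does $\mathcal L=n^{-1}\sum_j\ell_j\mathcal L_j\psi e_j$. By Jensen's inequality, (16) will follow from $E\|f_n-f-\mathcal L\|^2=o(s)$.

Since $\ell_j/\tau_j=1-\ell_j$, the first part of $\mathcal L_j$ contributes $-\beta_1/\upsilon$ to $\mathcal L$. By (15) and $(\upsilon-1)^2r=o(s)$, this differs from $-\beta$ by a term of mean square $o(s)$. The part involving $\chi$ has mean square at most $Cn^{-2}\int|\nabla\chi|^2d\Gamma_\upsilon$. This is negligible, since $|\nabla\chi|\le C\sqrt N/t_n$ and $\nabla\chi=0$ where $\|G\|_\infty<t_n/2$. The part involving $\varphi/f$ has mean square $O(1/n)$, by (14).

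It remains to compare $\lambda[P_n-P]$ with $\sum_j\ell_j\psi e_j\,(P_n-P)(\psi e_j/f)$. Expanding $y\mapsto k_\lambda(x-y)\psi(y)$ in the basis $(e_j)$ shows that their difference at $x$ is the integral against $(P_n-P)(dy)$ of

$$k_\lambda(x-y)\Big\{1-\frac{\varphi(y)}{f(y)}\Big\}+\frac{\psi(y)}{f(y)}\sum_j\mathcal C_j(x)e_j(y).$$

Given $\theta$, its expected squared norm is at most

$$\frac2n\Big\{\|\lambda\|^2\int\frac{(f-\varphi)^2}f+C\sum_j\|\mathcal C_j\|^2\Big\}=o(s),$$

by (13) and (14). This proves (16).

The function $\chi^2\prod_if(X_i)$ is log-concave in $\theta$, because $f$ is affine in $\theta$ and $\chi$ is concave on its convex support. Multiplying a Gaussian density by a log-concave function and renormalizing cannot increase its covariance matrix (Brascamp and Lieb, 1976, Theorem 5.1). The posterior covariance of $\theta$ thus has operator norm at most $\upsilon T/n$. The linear map $\theta\mapsto g$ has bounded norm, so for every data-dependent unit vector $v\in L_2$,

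$$E\langle\bar f-f,v\rangle^2\le CT/n=o(s). \tag{17}$$

Let $v$ and $v'$ be unit vectors in the directions of $\hat f_n-\bar f$ and $f_n-\bar f$. Expanding the squares gives

$$J_n\ge\|\bar f-f\|^2+\tfrac12\|\hat f_n-\bar f\|^2-2\langle\bar f-f,v\rangle^2,$$

$$I_n\le\|\bar f-f\|^2+2\|f_n-\bar f\|^2+\langle\bar f-f,v'\rangle^2.$$

Also $\|\hat f_n-\bar f\|^2\ge\frac12\|\hat f_n-f_n\|^2-\|f_n-\bar f\|^2$. With (16) and (17), this proves (c) under $\Pi$. It remains true if $\Pi$ is conditioned on events whose probabilities stay away from zero.

*Step 4: conditioning on the boundary of the ball.* Let $B=\|\beta\|^2$. Under $\Gamma_1$, write $\beta_i=\mathcal M_i\zeta$ with $\zeta$ a standard normal vector, and put $\mathcal M=\mathcal M_1+\mathcal M_2$. The operator norm of $\mathcal M_1$ is $O(n^{-1/2})$, and (15) gives the squared Hilbert–Schmidt norms of $\mathcal M_1$ and $\mathcal M_2$. Consequently

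$$EB=r\{a_1-a_2+o(N^{-1/4})\},\qquad\operatorname{Var}B=2\|\mathcal M^*\mathcal M\|_{HS}^2=O(s^2).$$

By Chebyshev's inequality and the pigeonhole principle, there is $x_n=EB+O(s)$ such that $\Gamma_1(x_n-\eta s\le B\le x_n)$ stays away from zero. Define $\upsilon$ by

$$\upsilon x_n=(a_1-a_2)r-(c_0+\eta)s.$$

Then $\upsilon=1+o(N^{-1/4})$, as required. By scaling, the event

$$B=(a_1-a_2)r-(c_0+\eta_n)s\quad\text{for some }\eta_n\in[\eta,3\eta] \tag{18}$$

has probability bounded away from zero under $\Gamma_\upsilon$, and hence under $\Pi$.

Next, $b^{2m}|g|_m^2-B=\int(|b\omega|^{2m}-1)_+|\tilde g|^2$. Its mean is at most

$$\frac Cn\sum_j\tau_j\int|\tilde\psi(\xi)|^2(|b\omega_j+b\xi|^{2m}-1)_+d\xi+o(1/n).$$

The region $|b\xi|>1/2$ contributes $o(1/n)$, by rapid decay. Elsewhere a term is nonzero only if $1-|b\xi|<|b\omega_j|<1$, and then both $\tau_j$ and the positive part are $O(|b\xi|)$. The mean is thus $O(Nb^2/n)+o(1/n)$, which is $o(s)$ since $d\le3$. Also $f-\varphi=g+\delta(\varphi_1-\varphi)$ with $\varphi_1-\varphi$ smooth and $\|g\|$ bounded, so $|f-\varphi|_m^2=|g|_m^2+O(\delta)$. Hence

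$$b^{2m}|f-\varphi|_m^2=B+o_p(s). \tag{19}$$

Finally, let $u=\lambda[\beta]$. By (13) and (15), $u$ differs from $u_1=\psi\sum\ell_j(1-\ell_j)\theta_je_j$ by a term of mean square $o(s)$. Under $\Gamma_\upsilon$, the quadratic form $\int u_1^2\varphi$ has variance $O(r/n)$ and, by (12), mean $r\{(a_3-a_4)\|\varphi\|^2+o(1)\}$. By (14),

$$\int u^2f=r\{(a_3-a_4)\|\varphi\|^2+o_p(1)\},\qquad Pu=\langle\lambda[g],(1-\lambda)[\varphi]\rangle+\langle u,f-\varphi\rangle=o_p(\sqrt r).$$

Moreover $\int(\lambda^2*\lambda^2)|\tilde f|^2=N\{a_4\|\varphi\|^2+o(1)\}$. The conditional variance (10) therefore satisfies

$$\sigma^2=s^2\{V\|\varphi\|^2+o_p(1)\}. \tag{20}$$

Let $\Pi_n$ be $\Pi$ conditioned on (18) and on the event that the normalized remainders in (19) and (20) are below a sufficiently slow null sequence. The conditioning event has probability bounded away from zero, so (c) holds. Part (a) follows from (14), (18) and (19).

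On this event $\|u\|_\infty\le C\sqrt{NB}=o(\sqrt N)=o(n\sigma)$. Proposition 1(b) then applies along every sequence of values of $\theta$, hence uniformly. By (8), $E(I_n\mid\theta)=B+a_2r+O(1/n)$, and (b) follows. □

We turn to the estimator (6).

**Proposition 2.** *If $f\le C$, then for nonrandom indices $k,l$ and every $\varepsilon>0$,*

$$J_n^*\le\|F_k-f\|^2-\tfrac18\langle f-F_k,v_l\rangle^2+O_p(n^{\varepsilon-1}).$$

**Proof.** The first step follows Bellec (2018, Proposition 3.2). Put $\mu_j=\lambda_j-\lambda_k$. The derivative of the criterion at $\hat\pi$ towards the vertex $k$ is nonnegative:

$$\langle\bar F,F_k-\bar F\rangle+\tfrac12\|F_k\|^2-\tfrac12\sum\hat\pi_j\|F_j\|^2+2\sum\hat\pi_jU(\mu_j)\ge0.$$

Add this quantity to $\|\bar F-f\|^2-\|F_k-f\|^2$ and use $\|\bar F-F_k\|^2\le\sum\hat\pi_j\|F_j-F_k\|^2$. We get

$$\|\bar F-f\|^2+\tfrac14\|\bar F-F_k\|^2-\|F_k-f\|^2\le\max_j\Big(2\{U(\mu_j)-\langle\mu_j[P_n],f\rangle\}-\tfrac14\|\mu_j[P_n]\|^2\Big).$$

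By Proposition 1(a), the $j$th term is at most $D(\mu_j)\zeta_j/\sqrt n-D(\mu_j)^2/4\le\zeta_j^2/n$, where every moment of $\zeta_j$ is bounded uniformly in $j$ and $n$. There are at most $n^5$ terms, so the maximum is $O_p(n^{\varepsilon-1})$.

Put $\alpha_j=\langle f-\bar F,v_j\rangle$ and $\epsilon_n=\max_j|c_j-\alpha_j|=\max_j|(P''-P)v_j|$. Conditionally on the first half of the sample, Proposition 1(a) gives $\epsilon_n^2=O_p(n^{\varepsilon-1})$ in the same way. Since $|\alpha_l|\le|\alpha_{\hat\jmath}|+2\epsilon_n$,

$$J_n^*=\|\bar F-f\|^2-\alpha_{\hat\jmath}^2+(c_{\hat\jmath}-\alpha_{\hat\jmath})^2\le\|\bar F-f\|^2-\tfrac12\alpha_l^2+5\epsilon_n^2.$$

To conclude, use $\langle f-F_k,v_l\rangle^2\le2\alpha_l^2+2\|\bar F-F_k\|^2$. □

For the upper bounds write $h=h_n$ and $r=1/(nh^d)$, so that $s_n^2=r/n$. Choose the index $k=(m',h')$ with $m'-m$ and $h-h'$ in $[0,n^{-2}]$. Put $\lambda=\lambda_k$ and $\rho=h'^{-1/3}$. Then

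$$0\le\lambda-p(h\,\cdot)\le C/n+Ch^{2m/3}1_{\{|\omega|\le\rho\}},\qquad\|\lambda\|^2=a_2h^{-d}+o(1). \tag{21}$$

Let $M=E\|F_k-f\|^2$, $q=\|f\|^2$ and $q_n=(w_n/s_n)^2$. From (3) and $m>d/2$,

$$q_n\asymp h^{d^2/(4m+d)},\qquad h^{d/3}=o(q_n),\qquad h^{2m}q_n^\gamma=w_n. \tag{22}$$

In particular, $nw_n$ grows like a positive power of $n$.

**Proposition 3.** *If $|f|_m\le C$, every subsequence has a further subsequence along which*

$$J_n^*\le M+s_n\sqrt{Vq}\,Z_n+o_p(s_n\sqrt q+w_n),\qquad Z_n\xrightarrow{d}Z.$$

**Proof.** Since $m>d/2$, we have $\int|\tilde f|\le C$. So $\mu[f]$ is uniformly bounded for $|\mu|\le1$. Let $u=(\lambda-\lambda^2)[f]$, which satisfies $\|u\|^2\le Cr$, and put

$$\Delta=r^{-1}\int u^2f-(a_3-a_4)q.$$

By (22), $\int_{|\omega|>\rho}|\tilde f|^2=O(h^{2m/3})=o(q_n)$. As $\tilde u$ vanishes for $|\omega|\le\rho$, this gives $(Pu)^2=o(rq_n)$. For $i=1,2$, the function $h^d\lambda^2*\lambda^i$ is bounded and tends to $a_{2+i}$ uniformly on $|\omega|\le\rho$. Thus

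$$h^d\int(\lambda^2*\lambda^i)|\tilde f|^2=a_{2+i}q+o(q+q_n). \tag{23}$$

Apply Proposition 1(b) to $\|F_k-f\|^2$, with $\beta=(1-\lambda)[f]$. It gives

$$\sigma^2=s_n^2\{Vq+4\Delta+o(q+q_n)\}. \tag{24}$$

The direction $g_k$ detects the unwanted term $\Delta$. More precisely, we claim that

$$\langle f-F_k,g_k\rangle=r\{\Delta+o_p(q+q_n)\},\qquad\|g_k\|^2=O_p(r). \tag{25}$$

To prove this, put

$$w=\iota_k[f],\quad z_0=\iota_k[P'-P],\quad z_1=\lambda^2[P_n-P],\quad z_2=(\lambda-\lambda^2)[P'-P].$$

Then $g_k=\lambda[(w+z_0)(u+z_2)]$ and

$$\langle f-F_k,g_k\rangle=\int(w+z_0)(u-z_1)(u+z_2).$$

Each $z_i$ is a centred average of translates of a kernel $k_i$ with $\|k_i\|^2+\|k_i\|_\infty\le Ch^{-d}$. Hence $E\|z_i\|^2+\sup_xEz_i(x)^2\le Cr$, and

$$E\int z_i^4\le C\Big(n^{-2}\|k_i^2*f\|^2+n^{-3}\int k_i^4\Big)\le Cr^2.$$

It follows that $\|z_0u\|$, $\|z_0z_1\|$ and $\|z_0z_2\|$ are $O_p(r)$. This gives the bound on $\|g_k\|$, and shows that the terms containing $z_0$ contribute $O_p(r^{3/2})$ to the integral.

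The terms $\int wuz_1$ and $\int wuz_2$ are centred, with variances at most $C\|u\|^2/n=O(s_n^2)$. The term $\int wz_1z_2$ equals $(nn')^{-1}\sum_{i\le n,\,j\le n'}H(X_i,X_j)$, where $H$ is obtained by centring

$$H_0(x,y)=\int w(t)k_1(t-x)k_2(t-y)dt$$

in both variables. We have $|H_0|\le Ch^{-d}$ and $\|H_0(x,\cdot)\|^2\le Ch^{-d}$. The variance of this term is therefore $O(n^{-2}h^{-d}+n^{-3}h^{-2d})=O(s_n^2)$. By (23), its mean is

$$n^{-1}\Big[\int\{\lambda^2*(\lambda-\lambda^2)\}|\tilde f|^2+O(1)\Big]=r\{(a_3-a_4)q+o(q+q_n)\}.$$

Lastly $\int wu^2=\int fu^2$, because the transform of $u^2$ vanishes for $|\omega|>2/h'$. Since $r^{3/2}+s_n=O(rh^{d/2})=o(rq_n)$, we obtain (25).

We now use Proposition 2 with $l=k$, and with $\varepsilon$ so small that its remainder is $o_p(w_n)$. Along a subsequence, one of two cases occurs.

*Case 1: $|\Delta|\ge c(q+q_n)$.* Then $\sigma+s_n\sqrt q+w_n\le Cs_n|\Delta|^{1/2}$. By (25), $r\Delta^2/\langle f-F_k,v_k\rangle^2=O_p(1)$. By (22),

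$$\frac{r\Delta^2}{s_n|\Delta|^{1/2}}\ge ch^{-d/2}q_n^{3/2}\to\infty.$$

So $(J_n^*-M)/(s_n\sqrt q+w_n)\to-\infty$ in probability, and any standard normal $Z_n$ will do.

*Case 2: $\Delta=o(q+q_n)$.* We use $J_n^*\le M+S+o_p(w_n)$ and pass to a further subsequence. If $q\ge cq_n$, take $Z_n=S/\sigma$ and apply (24) and Proposition 1(b). If $q=o(q_n)$, then $S=o_p(w_n)$, and again any standard normal $Z_n$ will do. □

**Proof of Theorem 1.** For the lower bound, apply Lemma 1 with $b=h$ and $c_0=0$. Since $Qh^{2m}=(a_1-a_2)r$, the prior is carried by $\mathcal W_\varphi$. Use (b) and (c), and let $\eta\to0$.

For the upper bound, take any sequence of densities in $\mathcal W_\varphi$. The norm of $(1-\lambda)[\varphi]$ decreases faster than every power of $n$. So (8) and (21) give

$$M\le R_n-h^{2m}\int_{|\omega|\le\rho}|\omega|^{2m}|\tilde f-\tilde\varphi|^2+o(1/n).$$

Along a subsequence on which $\|f-\varphi\|\to0$, Proposition 3 gives the required bound. Suppose instead that $\|f-\varphi\|\ge c$. Since $|\tilde f-\tilde\varphi|\le2$ and $\int_{|\omega|>\rho}|\tilde f-\tilde\varphi|^2\to0$, the last integral stays away from zero. Then $M\le R_n-cr$. As $s_n=o(r)$, Proposition 3 shows that the probability tends to zero. □

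**Proof of Theorem 2.** For the lower bound, take $\varphi\in\mathcal S$, $c_0>|\varphi|_m^2$ and $b=n^{-2/(4m+d)}$ in Lemma 1. For this choice $s=b^{2m}$. By (a) and the smoothness of $\varphi$, for large $n$,

$$|f|_m^2=|f-\varphi|_m^2+|\varphi|_m^2+o(1)\le\frac{a_1-a_2}{nb^{2m+d}}=Q(h/b)^{2m+d}.$$

Multiply the observations by $h/b$. This multiplies $|f|_m^2$ by $(b/h)^{2m+d}$, so the new densities lie in $\mathcal W$. It multiplies integrated square errors by $(b/h)^d$, which turns $a_1/(nb^d)$ into $R_n$ and $s$ into $w_n$. By (b) and (c), letting $\eta\to0$ and $c_0\to|\varphi|_m^2$, the lower limit of the minimax probability is at least

$$P(\sqrt V\|\varphi\|Z-|\varphi|_m^2>t).$$

The infimum (4) is unchanged if restricted to $\mathcal S$. To see this, mollify and truncate a density to obtain a smooth compactly supported $f_1\ge0$. Replace $f_1$ by $(\psi_1\sqrt{f_1+\epsilon})^2$, where $\psi_1$ is a smooth cutoff equal to one on its support, and normalize. Each operation changes the function arbitrarily little in $L_1$ and in the Sobolev norm.

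The ratio in (4) is invariant under dilations. For each $y>0$ we can therefore take $\|\varphi\|^2=y$ with $|\varphi|_m^2$ arbitrarily close to $\kappa y^\gamma$. The events $\{\sqrt{Vy}Z-\kappa y^\gamma>t\}$ are upper half-lines in $Z$ with union $\{Y>t\}$. The supremum of their probabilities is thus $P(Y>t)$.

For the upper bound, take any sequence of densities in $\mathcal W$. By (8) and (21),

$$M\le R_n-h^{2m}\int_{|\omega|\le\rho}|\omega|^{2m}|\tilde f|^2+o(1/n).$$

Fix a density $K_0$ whose transform is supported in the unit ball. Let $f_1$ be the density with transform $\tilde K_0(\omega/\rho)\tilde f(\omega)$. The last integral is at least $|f_1|_m^2\ge\kappa\|f_1\|^{2\gamma}$. For each $\epsilon>0$,

$$\|f_1\|^2\ge\inf_{|\omega|\le\epsilon}|\tilde K_0(\omega)|^2\,\{q-Q(\epsilon\rho)^{-2m}\},$$

so $\|f_1\|^2\ge q-o(q+q_n)$. Put $y=q/q_n$. Proposition 3 and (22) give, along subsequences,

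$$\frac{J_n^*-R_n}{w_n}\le\sqrt{Vy}\,Z_n-\kappa\{y-o(1+y)\}_+^\gamma+o_p(1+\sqrt y).$$

If $y\to\infty$, the right side tends to $-\infty$ in probability. If $y$ converges, the right side converges in distribution to a variable bounded above by $Y$. The upper limit of the probability is therefore at most $P(Y\ge t)$, which equals $P(Y>t)$ for $t\ne0$. □

**Proof of Theorem 3.** Suppose first that $\tilde K$ is not a dilate of $p$. We use the prior of the preceding proof, with the notation of Lemma 1. This is legitimate because dilations preserve the form (2).

Let $a\in[0,\infty]$, with the convention $\tilde K(\infty\cdot\omega)=0$. The function $|\tilde K(a\,\cdot)-p|$ is bounded away from zero on some closed ball not containing the origin, and on its reflection. The same bound, halved, holds for all nearby $a$. By compactness there are finitely many nonzero, nonnegative, compactly supported multipliers $\mu_i$ such that each $|\tilde K(a\,\cdot)-p|$ dominates one of them. By Proposition 1(a), with probability tending to one,

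$$\|\hat f_n-\lambda[P_n]\|^2\ge\min_i\|\mu_i(b\,\cdot)[P_n]\|^2\ge cr.$$

Also $\|f_n-\lambda[P_n]\|^2\le b^{2m}|f_0|_m^2=o(r)$. Lemma 1 and the dilation now give $J_n\ge(1+c)R_n$ with probability tending to one, under priors carried by $\mathcal W$. This is stronger than the assertion.

Otherwise we may assume $\tilde K=p$. We return to $r=1/(nh^d)$, and fix a density $f$ with $|f|_m^2=Q$ and compactly supported transform. Let $I(a)=\|p(a\,\cdot)[P_n]-f\|^2$. Expanding the square gives three terms:

- The squared bias $B(a)$ is nondecreasing and equals $Qa^{2m}$ for small $a$.
- The term $\|p(a\,\cdot)[P_n-P]\|^2$ is nonincreasing. At $a=xh$ it equals $r\{a_2x^{-d}+o_p(1)\}$.
- The cross term is $B(a)^{1/2}O_p(n^{-1/2})$ uniformly in $a$, since it involves only frequencies in the support of $\tilde f$.

The function $(a_1-a_2)x^{2m}+a_2x^{-d}$ has its unique minimum $a_1$ at $x=1$ and diverges at $0$ and $\infty$. Fix $\epsilon\in(0,1/2)$. Monotonicity and a finite grid of values of $x$ show that $\inf_{|a/h-1|>\epsilon}I(a)\ge(a_1+c_\epsilon)r$ with probability tending to one, for some $c_\epsilon>0$.

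For $|a/h-1|\le\epsilon$, (8) gives $EI(a)\ge R_n-O(1/n)$. The process $X(a)=I(a)-EI(a)$ is locally Lipschitz. Write $\mu=p(a\,\cdot)$. The derivative $aX'(a)$ is given by (9) with $\mu-\mu^2$ and $\mu^2$ replaced by their images under $a\,\partial/\partial a$. These multipliers are bounded by $C|a\omega|^m1_{\{|a\omega|\le1\}}$, so Proposition 1(a) gives $E|aX'(a)|\le Cs_n$. Hence

$$E\sup_{|a/h-1|\le\epsilon}|X(a)-X(h)|\le C\epsilon s_n.$$

Since $\epsilon$ is arbitrary, $\inf_{a>0}I(a)\ge R_n+X(h)-o_p(s_n)$. By Proposition 1(b), $X(h)/\sigma\xrightarrow{d}Z$ with $\sigma^2\ge\{2a_4\|f\|^2+o(1)\}s_n^2$. The result follows. □

**Proof of Theorem 4.** We use the notation of Proposition 3. Since $m>2$, the function $p$ is Lipschitz, and (21) gives $\|\lambda-p(h\,\cdot)\|_\infty=o(h)$. Thus $|\lambda(\omega+\xi)-\lambda(\omega)|\le Ch(1+|\xi|)$, and $A(\xi)=\|\lambda(\cdot+\xi)-\lambda\|^2$ satisfies

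$$A(\xi)\le Ch^{2-d}(1+|\xi|)^2,\qquad h^{d-2}A(\xi)\to\|\xi\cdot\nabla p\|^2.$$

The commutator $\mathcal Kv=\lambda[\varphi v]-\varphi\lambda[v]$ is antisymmetric. Its kernel in frequency is $\{\lambda(\omega)-\lambda(\omega')\}\tilde\varphi(\omega-\omega')$, so its operator norm is $O(h)$. Let $g^y=\mathcal K(1-\lambda)[\delta_y]$, where $\delta_y$ is the unit mass at $y$. Minkowski's inequality gives $\sup_y\|g^y\|^2\le Ch^{2-d}$.

Put $g=n'^{-1}\sum_{i\le n'}g^{X_i}$, and append $g/\|g\|$ to the directions used in (6). Proposition 2 remains valid, since one extra direction is controlled by Chebyshev's inequality.

We have $\|Eg\|^2\le Ch^2r$, and the diagonal part of $\|g-Eg\|^2$ is at most $Ch^2r$. The covariance operator of $g^{X_1}$ has norm $O(h^2)$ and trace $O(h^{2-d})$, so the off-diagonal part has variance $O(h^4s_n^2)$. Hence $\|g\|^2\le Ch^2r$ with probability tending to one.

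The same bounds show that $\langle f-F_k,g\rangle=\langle(1-\lambda)[f]-\lambda[P_n-P],g\rangle$ has variance $O(h^2s_n^2)=o(h^4r^2)$. By antisymmetry $\langle(1-\lambda)[f],Eg\rangle=0$, so its mean is

$$-n^{-1}\int\langle k_\lambda(\cdot-y),g^y\rangle f(y)dy+O(1/n).$$

Here

$$\langle k_\lambda(\cdot-y),g^y\rangle=\iint\lambda(\omega)\{\lambda(\omega)-\lambda(\omega')\}\{1-\lambda(\omega')\}\tilde\varphi(\omega-\omega')e^{i(\omega-\omega')\cdot y}.$$

Averaging with the substitution $(\omega,\omega')\mapsto(-\omega',-\omega)$ turns this into $\frac12\int A(\xi)\tilde\varphi(\xi)e^{i\xi\cdot y}d\xi$. If $\|f-\varphi\|\to0$, it follows that

$$\langle f-F_k,g\rangle=-\{c_1+o_p(1)\}h^2r,\qquad c_1=\tfrac12\int\|\xi\cdot\nabla p\|^2|\tilde\varphi(\xi)|^2d\xi>0.$$

With probability tending to one, the new direction therefore lowers the bound of Proposition 2 by at least $ch^2r$. This is at least $cs_n$, because $d\ge4$. Use the new direction in Case 2 of Proposition 3, and $v_k$ in Case 1. When $\|f-\varphi\|\to0$, the conclusion of that proposition gains the term $-cs_n$. The proof of the upper bound in Theorem 1 now gives the result. □

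## References

- Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46, 30–59.
- Beran, R., Dümbgen, L., 1998. Modulation of estimators and confidence sets. *Ann. Statist.* 26, 1826–1856.
- Bickel, P.J., Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates. *Ann. Statist.* 1, 1071–1095.
- Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.
- Carlen, E.A., Loss, M., 1993. Sharp constant in Nash's inequality. *Internat. Math. Res. Notices*, 213–215.
- Dai, D., Rigollet, P., Zhang, T., 2012. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40, 1878–1905.
- Dalelane, C., 2005a. Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.
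- Dalelane, C., 2005b. Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.
- Efroimovich, S.Yu., Pinsker, M.S., 1982. Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission* 18, 175–189.
- Efromovich, S., 2008. Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* 36, 1127–1155.
- Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
- Golubev, G.K., 1992. Nonparametric estimation of smooth probability densities in $L_2$. *Problems Inform. Transmission* 28, 44–54.
- Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.
- Heyde, C.C., Brown, B.M., 1970. On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41, 2161–2165.
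- Ma, T., Verchand, K.A., Samworth, R.J., 2024. High-probability minimax lower bounds. arXiv:2406.13447.
- Nash, J., 1958. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 931–954.
- Pinsker, M.S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 120–133.
- Politis, D.N., Romano, J.P., 1999. Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.* 68, 1–25.
- Polyanskiy, Y., Poor, H.V., Verdú, S., 2010. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2307–2359.
- Rigollet, P., Tsybakov, A.B., 2007. Linear and convex aggregation of density estimators. *Math. Methods Statist.* 16, 260–280.
- Schipper, M., 1996. Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.* 5, 253–274.
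- Tenreiro, C., 2001. On the asymptotic behaviour of the integrated square error of kernel density estimators with data-dependent bandwidth. *Statist. Probab. Lett.* 53, 283–292.
- Tsybakov, A.B., 1997. Asymptotically efficient signal estimation in $L_2$ under general loss functions. *Problems Inform. Transmission* 33, 78–88.
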